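# A SHARP EFFICIENCY BOUND FOR SIMPLE REGRESSION WITH EXCHANGEABLE LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

Key Words: Adaptive estimation; Exchangeable errors; Majorization; Rank regression; Score function.

## ABSTRACT

Rank regression with estimated scores is efficient for independent errors. We determine how much better one can do when the error vector is only exchangeable and jointly log-concave. We assume a single centered, bounded regressor and a tail condition on the spacings of the errors. We also assume that the empirical distribution of the errors converges to a log-concave law $F$ whose score function $h_F$ has more than two moments. Then, even if the joint error law is known, the minimax probability of a standardized error larger than $t$ is asymptotically at least
$$e^{-It^2/2}\,E\exp\Big\{-t\int_0^1|B|\,dh_F\Big\},$$
where $I$ is the Fisher information of $F$ and $B$ is a Brownian bridge. The classical bound is the same expression with the absolute value outside the integral. The new bound is attained for errors uniform on suitable polytopes, and it is strictly below the classical one unless $F$ is an asymmetric Laplace law. The gap is exactly the price of not knowing the joint law, and a rank estimator with estimated scores pays no more than this price.

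## 1 Introduction

Suppose that we observe
$$y_i=\mu+x_i\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\sum x_i=0$, and put $s_n^2=\sum x_i^2$. We judge an estimator of the slope by its miss probabilities
$$\mathcal M_n(\widehat\beta_n,t)=\sup_\beta P_\beta\big(s_n|\widehat\beta_n-\beta|>t\big),\qquad t>0 .$$
Let the errors first be independent, with distribution function $F$, log-concave density $f$ and finite Fisher information $I$. The smallest possible limit of $\mathcal M_n$ is then $\Psi_F(t)=2\{1-\Phi(t\sqrt I)\}$ (Hájek, 1972). It is attained by minimizing the rank dispersion of Jaeckel (1972) with the nondecreasing score function
$$h_F(u)=-f'(F^{-1}(u))/f(F^{-1}(u)).$$

Nothing is lost if $F$ is unknown, since $h_F$ can be estimated. This was shown by van Eeden (1970) and Beran (1974) for location and by Dionne (1981) and Naranjo and McKean (1997) for regression. Kwessi, Abebe and De Souza proposed wavelet estimates of $h_F$. Recent work on estimated scores, also for independent errors, includes Feng et al. (2024), Lewis et al. (2025) and Tu et al. (2026).

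Kwessi, Abebe and De Souza close by asking which score function is best when $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable. We take up the wider question of what any estimator can achieve in that model. Some restriction is needed (see Section 5). We use the joint form of their assumption that $f'/f$ is monotone: the error vector has a symmetric log-concave density or, more generally, a Schur-concave one. Such a vector need not extend to an infinite exchangeable sequence, and the model need not be locally asymptotically normal.

If $B$ is a Brownian bridge, the classical bound can be written as
$$\Psi_F(t)=e^{-It^2/2}\,E\exp\Big\{-t\,\Big|\int_0^1B\,dh_F\Big|\Big\}. \tag{1.2}$$
We show that its exchangeable counterpart is
$$\Pi_F(t)=e^{-It^2/2}\,E\exp\Big\{-t\int_0^1|B|\,dh_F\Big\}, \tag{1.3}$$
where $F$ is now the limit of the empirical distribution of the errors. Under the design, moment and tail conditions of Section 2, we prove that:

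1. no estimator has a limiting miss probability below $\Pi_F(t)$, even if it uses the joint error law;

2. for every $F$ there are exchangeable log-concave errors for which one estimator attains $\Pi_F(t)$ for all $t$, and $\Pi_F<\Psi_F$ unless $F$ is an asymmetric Laplace law;

3. a rank estimator with estimated scores attains $\Psi_F(t)$ for all the error laws considered; and

4. the smallest worst-case excess over the miss probability achievable with a known error law is exactly $\Psi_F(t)-\Pi_F(t)$.

The closest earlier results that we know concern particular rank estimators. Kloke et al. (2009) treat many independent clusters with exchangeable errors inside each. Ghosh et al. (2021) treat the estimator based on the Wilcoxon test under randomization of a finite population. We know of no earlier sharp bound over all estimators for the present model. Schur-concave densities were studied by Marshall and Olkin (1974). Our extremal laws are obtained with the auxiliary variables of Edwards and Sokal (1988), familiar from slice sampling, and the estimator that attains the bound is of the type of Pitman (1939).

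Section 2 gives the assumptions and a quadratic expansion that is uniform over ranks. Section 3 proves the lower bound, and Section 4 treats attainment and adaptation.

## 2 Preliminaries

Write $c_i=x_i/s_n$, $u_k=k/n$, $\kappa(u)=u(1-u)$, $\kappa_k=\kappa(u_k)$ and $\Gamma(u,v)=\min(u,v)-uv$. For $z\in\mathbb R^n$ with mean $\bar z$ and spacings $D_k(z)=z_{(k+1)}-z_{(k)}$, put
$$L_k(z)=\sum_{i>k}(z_{(i)}-\bar z)=n\sum_{j=1}^{n-1}\Gamma(u_k,u_j)D_j(z),\qquad 0\le k\le n. \tag{2.1}$$
Each $L_k$ is convex, and the inverse relation is $D_k=2L_k-L_{k-1}-L_{k+1}$. For scores $a(1)\le\dots\le a(n)$ with sum zero, Jaeckel's dispersion is
$$\sum_i a(i)z_{(i)}=\sum_{k=1}^{n-1}\{a(k+1)-a(k)\}L_k(z). \tag{2.2}$$

A vector $z'$ *majorizes* $z$ if $\bar z'=\bar z$ and $L_k(z')\ge L_k(z)$ for all $k$. A density $p$ is *Schur-concave* if $p(z')\le p(z)$ whenever $z'$ majorizes $z$. Such a density is symmetric in its arguments, and every symmetric log-concave density is Schur-concave (Marshall and Olkin, 1974).

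We write $D_k=D_k(\varepsilon)$ and
$$J_{nk}=\sup_{x>0}P(nD_k\le x)/x .$$
The design and the error law may change with $n$. Our conditions are the following.

$(H_1)$ $\max_i|c_i|\le K/\sqrt n$ for a constant $K$.

$(H_2)$ $F$ has an absolutely continuous log-concave density $f$, and $\int_0^1|h_F|^q<\infty$ for some $q>2$.

$(H_3)$ The vector $\varepsilon$ has a Schur-concave density $p_n$.

$(H_4)$ For some random variables $\mu_n$, the empirical distribution of the $\varepsilon_i-\mu_n$ converges weakly to $F$ in probability.

$(H_5)$ $\limsup_n n^{-1}\sum_{k=1}^{n-1}J_{nk}\,\kappa_k^{-1-\theta}<\infty$ for some $\theta>1/2$.

Conditions $(H_1)$ and $(H_2)$ are in force throughout. We call $\{p_n\}$ *$F$-regular* if $(H_3)$–$(H_5)$ hold. The letter $C$ denotes constants that may change from line to line.

Let $\pi$ be the permutation with $\varepsilon_{\pi(i)}=\varepsilon_{(i)}$. We use the mean, the spacings and $\pi$ as coordinates on $\mathbb R^n$; for fixed $\pi$ the Jacobian is one. Under $(H_3)$, $\pi$ is uniform and independent of $(\bar\varepsilon,D)$, which has density $\rho(\zeta,D)=n!\,p_n(z)$. By (2.1), $\rho$ is nonincreasing in every spacing. Hence $nD_k$ has a nonincreasing density, whose value at $0+$ is $J_{nk}$.

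Let $J=f\circ F^{-1}$ and $\nu=dh_F$. Then $J$ is concave, positive on $(0,1)$ and zero at both ends. Moreover $J'=-h_F$, $(F^{-1})'=1/J$, and
$$J(u)=\int\Gamma(u,v)\,\nu(dv),\qquad I=\int J\,d\nu,\qquad J\le C\kappa^{1-1/q}, \tag{2.3}$$
the last by Hölder's inequality.

**Remark 2.1.** Independent errors with law $F$ are $F$-regular. Indeed $J_{nk}=EJ(V)$ with $V\sim\mathrm{Beta}(k,n-k)$, so $J_{nk}\le J(u_k)$ by Jensen's inequality. Adding an independent common effect with any law preserves regularity.

For a continuously differentiable Schur-concave $p_n$, condition $(H_5)$ holds if $E|\partial_1\log p_n(\varepsilon)|^q$ is bounded for some $q>2$. Integrating $\partial\rho/\partial D_k$ gives
$$nJ_{nk}=-E\sum_i\big(1\{i>k\}-1+u_k\big)\,\partial_{\pi(i)}\log p_n(\varepsilon),$$
and Hölder's inequality yields $J_{nk}\le C\kappa_k^{1-1/q}$.

For symmetric log-concave $p_n$, condition $(H_4)$ holds as soon as $\varepsilon_1-\bar\varepsilon$ converges in law to $F$. The centered error vector is then log-concave on the hyperplane $\bar z=0$, and its covariance there is a bounded multiple of the identity. Isotropic log-concave laws in dimension at most $n$ satisfy $\mathrm{Var}\,g\le C\log n\,E\|\nabla g\|^2$ (Klartag, 2023). So empirical means of Lipschitz functions have variance $O(n^{-1}\log n)$.

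Decreasing $\theta$ if necessary, we assume $1/2<\theta<1-1/q$. Fix $\gamma\in(1-\theta,1/2)$ and let $\omega=\kappa^\gamma$. Let $\mathbb B$ be the separable Banach space of continuous $g$ on $[0,1]$ with $g/\omega\to0$ at both ends, normed by $\|g\|_\omega=\sup|g|/\omega$. It contains $J$, and $C_c^2(0,1)$ is dense in it.

**Lemma 2.2.** *Let $A_n$ be possibly random concave functions with $0\le A_n\le O_p(1)\kappa^\theta$ and $\sup|A_n-J|=o_p(1)$, and let $\nu_n=-A_n''$. Then $\int\omega\,d\nu<\infty$ and $\int\omega\,d\nu_n=O_p(1)$. For every tight sequence $g_n$ in $\mathbb B$, $\int g_n\,d(\nu_n-\nu)=o_p(1)$.*

*Proof.* A continuous concave function $A$ vanishing at $0$ and $1$ equals $\int\Gamma(\cdot,v)(-A'')(dv)$. Applying this to $\omega$ and $A_n$, and using Fubini's theorem,
$$\int\omega\,d\nu_n=\int|\omega''|A_n\le O_p(1)\int\kappa^{\gamma-2+\theta}=O_p(1).$$
The same argument applies to $\nu$. Thus the functionals $\nu_n-\nu$ on $\mathbb B$ have norms $O_p(1)$. For $G\in C_c^2(0,1)$ we have $\int G\,d(\nu_n-\nu)=-\int G''(A_n-J)=o_p(1)$. Covering a compact subset of $\mathbb B$ by finitely many small balls centered at such $G$ finishes the proof. □

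Let $B_n$ be the piecewise linear function with $B_n(u_k)=\sum_{i>k}c_{\pi(i)}$.

**Lemma 2.3.** *Under $(H_3)$, $B_n$ converges in law in $\mathbb B$ to $B$.*

*Proof.* If $\sum c_i=0$, $\sum c_i^2=1$ and $\max|c_i|\to0$, the partial sums of a random permutation of the $c_i$ converge to $B$ in the uniform norm (Billingsley, 1968, Theorem 24.1). It remains to control the ends.

The sequence $B_n(u_k)/(n-k)$ is a martingale, and $EB_n(u_k)^2=n\kappa_k/(n-1)$. By Doob's inequality, $E\max_{k\le l}B_n(u_k)^2\le Cl/n$ for $l\le n/2$. Summing over dyadic $l$ gives, for small $a$,
$$\limsup_nE\sup_{u\le a}|B_n(u)|/\omega(u)\le Ca^{1/2-\gamma}.$$
The same holds near $1$, and for $B$ by passage to the limit. □

Condition $(H_4)$ has no rate. The next lemma shows that Schur-concavity nevertheless controls very short blocks of spacings. Put $m=\lceil\log^2n\rceil$ and $T_k=\varepsilon_{(k+m)}-\varepsilon_{(k)}$.

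**Lemma 2.4.** *If $\{p_n\}$ is $F$-regular, then*

*(a) $\max_{a\le u_k\le1-a}|nJ(u_k)T_k/m-1|=o_p(1)$ for every $a\in(0,1/2)$;*

*(b) $\max_{4m\le k\le n-5m}\ m/(n\kappa_k^\theta T_k)=O_p(1)$.*

*Proof.* Let $A$ and $A'$ be intervals of indices, with $A$ entirely to the left of $A'$. Put $Y=\sum_{j\in A}jD_j$ and $Y'=\sum_{j\in A'}jD_j$. Condition on $\bar\varepsilon$, on the other spacings, on $Y+Y'$, and on the proportions $jD_j/Y$ $(j\in A)$ and $jD_j/Y'$ $(j\in A')$. Then $w=Y'/(Y+Y')$ has density proportional to $w^{|A'|-1}(1-w)^{|A|-1}\rho$.

Since $\Gamma(u,v)/v$ is nonincreasing in $v$, every $L_k$ is nonincreasing in $w$. So $\rho$ is nondecreasing in $w$. Hence $Y'/Y$ is stochastically larger than a ratio of independent gamma variables with shapes $|A'|$ and $|A|$.

Fix $\eta\in(0,1)$. If $|A|,|A'|\ge m$, Chernoff's bound gives
$$P\{Y'/|A'|\le(1-\eta)Y/|A|\}\le2e^{-\eta^2m/C}.$$
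There are at most $n^4$ such pairs. Let $\bar D_A$ denote the average spacing over $A$. With probability tending to one, all the pairs satisfy
$$\bar D_{A'}\ge(1-\eta)\frac{\min A}{\max A'}\,\bar D_A. \tag{2.4}$$

For (a), use (2.4) to compare the block $[k,k+m)$ with the adjacent block of $\lfloor\delta n\rfloor$ indices on each side. By $(H_4)$, differences of sample quantiles converge uniformly on compact subsets of $(0,1)$. So $n\bar D$ over each long block differs by $o_p(1)$ from the average of $1/J$ over that block. Now let $\delta$ and $\eta$ tend to zero.

For (b), let $A_r=[2^r,2^{r+1})$ with $2^{r+1}\le n/2$, and let $\xi_r=\{Mn(2^r/n)^\theta\}^{-1}$. If $\bar D_{A_r}\le\xi_r$, at least half of the spacings in $A_r$ are at most $2\xi_r$. By Markov's inequality,
$$P(\bar D_{A_r}\le\xi_r)\le\frac{4n\xi_r}{2^r}\sum_{j\in A_r}J_{nj}\le\frac{16}{Mn}\sum_{j\in A_r}J_{nj}\kappa_j^{-1-\theta}.$$
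By $(H_5)$, these probabilities sum to at most $C/M$.

Suppose none of these events occurs and (2.4) holds with $\eta=1/2$. For $4m\le k\le n/2$, choose $r$ with $2^{r+1}\le k<2^{r+2}$. Then $T_k/m\ge\xi_r/10\ge(10Mnu_k^\theta)^{-1}$. Applying this to $-\varepsilon$ covers $k>n/2$. □

For $b\in\mathbb R$ define
$$v_k(b)=L_k(\varepsilon+bc)-L_k(\varepsilon),\qquad W_n^b=bB_n+\tfrac12b^2J.$$

**Lemma 2.5.** *If $\{p_n\}$ is $F$-regular, then for every $b$,*
$$\max_{0<k<n}|v_k(b)-W_n^b(u_k)|/\omega(u_k)=o_p(1).$$

*Proof.* Let $b\ne0$, $\Delta=|b|K/\sqrt n$ and $d_{ik}=|\varepsilon_{(i)}-\varepsilon_{(k)}|$. The sum of the $n-k$ largest coordinates of $z$ is $\min_\tau\{(n-k)\tau+\sum(z_i-\tau)_+\}$, and the minimum is attained at $z_{(k)}$. Adding $bc$ moves each order statistic by at most $\Delta$. Therefore $r_k:=v_k(b)-bB_n(u_k)$ equals $\min_{|s|\le\Delta}\phi_k(s)$, where
$$\phi_k(s)=\sum_{i\le k}(bc_{\pi(i)}-s-d_{ik})_++\sum_{i>k}(s-bc_{\pi(i)}-d_{ik})_+ .$$
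Each summand lies in $[0,2\Delta]$. Let $\bar\phi_k(s)$ be the conditional mean of $\phi_k(s)$ given the order statistics.

For $X=\sum_ia_{i\pi(i)}$ with $a_{ij}\in[0,1]$, Chatterjee (2007, Proposition 1.1) gives
$$P(|X-EX|\ge x)\le2\exp\{-x^2/(4EX+2x)\}.$$
Apply this conditionally to $X=\phi_k(s)/(2\Delta)$, with $x=\eta_nEX+m$ and $\eta_n=(\log n)^{-1/2}$. The bound is at most $2e^{-\eta_nm/6}$. Take a union over $k$ and over a grid of $s$ with mesh $n^{-2}$, noting that $\phi_k$ is $n$-Lipschitz. With probability tending to one,
$$|\phi_k(s)-\bar\phi_k(s)|\le\eta_n\bar\phi_k(s)+Cm/\sqrt n\quad\text{for all $k$ and }|s|\le\Delta. \tag{2.5}$$

First let $a\le u_k\le1-a$. By Lemma 2.4(a),
$$d_{ik}=\{1+o_p(1)\}\frac{|i-k|+O(m)}{nJ(u_k)}$$
uniformly for $|i-k|\le n^{2/3}$. With probability tending to one, all other $d_{ik}$ exceed $2\Delta$. So for $|y|\le2\Delta$, the sum of $(y-d_{ik})_+$ over either side of $k$ is $nJ(u_k)y_+^2/2+o_p(1)$, uniformly. Consequently
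$$\bar\phi_k(s)=\tfrac12J(u_k)\sum_l(bc_l-s)^2+o_p(1)=\tfrac12J(u_k)(b^2+ns^2)+o_p(1).$$
By (2.5), $r_k=b^2J(u_k)/2+o_p(1)$ uniformly over these $k$.

For general $k$ we have $\bar\phi_k(0)\le\Delta N_k$, where $N_k=\#\{i:d_{ik}\le\Delta\}$. Suppose the maximum in Lemma 2.4(b) is at most $M$. The indices counted by $N_k$ form an interval on which $\kappa_i\le\kappa_k+N_k/n$. This interval contains at least $N_k/m-10$ consecutive blocks to which Lemma 2.4(b) applies, and their total length is at most $2\Delta$. Thus
$$N_k\le10m+2\Delta Mn\kappa_k^\theta+2\Delta Mn^{1-\theta}N_k^\theta .$$
As $\theta>1/2$, the last term is at most $N_k/2$ for large $n$. By (2.5), $0\le r_k\le C(m/\sqrt n+M\kappa_k^\theta)$.

Now $\omega(u_k)\ge(2n)^{-\gamma}$ with $\gamma<1/2$, and $J\le C\kappa^\theta$. So the indices with $u_k\notin[a,1-a]$ contribute at most $o(1)+C(1+M)a^{\theta-\gamma}$ to the maximum in the lemma. Take $M$ large and then $a$ small. □

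If the measures in Lemma 2.2 have the form $\nu_n=\sum_k\lambda_k\delta_{u_k}$, then Lemmas 2.2, 2.3 and 2.5 give
$$\sum_k\lambda_kv_k(b)=b\int B_n\,d\nu+\tfrac12b^2I+o_p(1),\qquad \sum_k\lambda_kv_k(b)_+=\int(W_n^b)_+\,d\nu+o_p(1). \tag{2.6}$$

## 3 Lower Bound for Slope Estimators

We begin by comparing (1.2) with (1.3). Let $Z$ be standard normal, $W^b=bB+b^2J/2$, and
$$\Lambda=\int_0^1\sqrt{u(1-u)}\,dh_F(u),$$
which is finite by Lemma 2.2.

**Lemma 3.1.** *Formula (1.2) holds, and*
$$\Psi_F(t)=E\exp\Big\{-\Big(\int W^{2t}d\nu\Big)_+\Big\},\qquad\Pi_F(t)=E\exp\Big\{-\int(W^{2t})_+\,d\nu\Big\}. \tag{3.1}$$
*Moreover,*
$$e^{-t\Lambda\sqrt{2/\pi}}\le e^{It^2/2}\,\Pi_F(t)\le Ee^{-t\Lambda|Z|}. \tag{3.2}$$
*If $\nu$ is concentrated at one point, that is, if $F$ is a possibly asymmetric Laplace law, then $\Pi_F=\Psi_F$. Otherwise $\Pi_F(t)<\Psi_F(t)$ for all $t>0$.*

*Proof.* By (2.3), $\int B\,d\nu$ is $N(0,I)$ and has covariance $J(u)$ with $B(u)$. Hence the law of $B+tJ$ has density $\exp(t\int B\,d\nu-It^2/2)$ with respect to that of $B$. Since $2x_+-x=|x|$, the two expectations in (3.1) equal the right sides of (1.2) and (1.3). The identity $Ee^{-a|Z|}=2e^{a^2/2}\{1-\Phi(a)\}$ then proves (1.2).

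The variable $\Lambda^{-1}\int|B|\,d\nu$ is an average of variables distributed as $|Z|$. Both sides of (3.2) therefore follow from Jensen's inequality.

Finally, $\Gamma(u,v)<\sqrt{\kappa(u)\kappa(v)}$ for $u\ne v$. So $I<\Lambda^2$ unless $\nu$ is concentrated at one point, and (3.2) gives the strict inequality. In the remaining case (1.2) and (1.3) coincide. □

Define the overlap
$$O_n(b)=\int\min\{p_n(z),p_n(z+bc)\}\,dz.$$
The next lemma is the usual two-point argument, averaged over $\beta$.

**Lemma 3.2.** *For every error density, every estimator and all $R>t>0$,*
$$\frac{s_n}{2R}\int_{s_n|\beta|\le R}P_\beta\big(s_n|\widehat\beta_n-\beta|>t\big)\,d\beta\ge(1-t/R)\,O_n(2t).$$
*In particular, $\mathcal M_n(\widehat\beta_n,t)\ge O_n(2t)$.*

*Proof.* Rescale so that $s_n=1$. For $b>2t$, the events $\{\widehat\beta_n>\beta+t\}$ and $\{\widehat\beta_n<\beta+b-t\}$ cover the sample space. Hence
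$$P_\beta(\widehat\beta_n>\beta+t)+P_{\beta+b}(\widehat\beta_n<\beta+b-t)\ge O_n(b).$$
Integrate over $-R\le\beta\le R-b$ and let $b\downarrow2t$, using the continuity of translation in $L^1$. □

**Theorem 3.3.** *Under $(H_1)$–$(H_5)$, $\liminf_nO_n(2t)\ge\Pi_F(t)$ for every $t>0$. Consequently every sequence of estimators, even one that depends on $p_n$ and $\mu$, satisfies*
$$\liminf_n\mathcal M_n(\widehat\beta_n,t)\ge\Pi_F(t).$$

*Proof.* Put $b=2t$ and $W_n=W_n^b$, which depends only on $\pi$. We shall deform the spacings of $z$ so that the new point majorizes both $z$ and $z+bc$. The bound will come from the Jacobian of this deformation.

Fix $\eta>0$. The constants $C$ below do not depend on $\eta$. By Lemma 2.3 there is a finite set $\mathcal G\subset C_c^2(0,1)$ such that, with probability at least $1-\eta$, some $G\in\mathcal G$ satisfies $\|(W_n)_+-G\|_\omega\le\eta$. Call such permutations *good*, and fix one $G$ for each of them. Put
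$$g=-G''J,\qquad \mathbf A_\pi=\mathrm{diag}\{1+g(u_k)/n:\ 0<k<n\}.$$
The entries are positive for large $n$. Uniformly over good $\pi$,
$$\log\det\mathbf A_\pi=\int g+o(1)=\int G\,d\nu+o(1)\le\int(W_n)_+\,d\nu+C\eta+o(1). \tag{3.3}$$

Next put $w_k=2\eta\{2\omega(u_k)-\omega(u_{k-1})-\omega(u_{k+1})\}\ge0$. Adding $w$ to the spacings adds $2\eta\,\omega(u_k)$ to $L_k$. Also
$$w_k\le C\eta n^{-2}\kappa_k^{\gamma-2}\le C\eta n^{-2}\kappa_k^{-1-\theta}.$$
Since $\rho(\zeta,D+w)\le\rho(\zeta,D)$, condition $(H_5)$ gives
$$\int|\rho(\zeta,D)-\rho(\zeta,D+w)|\,d\zeta\,dD=P(D_k<w_k\text{ for some }k)\le\sum_knJ_{nk}w_k\le C\eta. \tag{3.4}$$

For $(\zeta,D,\pi)$ with $\pi$ good, let $z$ and $z'$ be the points with coordinates $(\zeta,\mathbf A_\pi^{-1}D,\pi)$ and $(\zeta,D+w,\pi)$. Let $\mathcal E$ be the set of such $(\zeta,D,\pi)$ for which $z'$ majorizes both $z$ and $z+bc$. On $\mathcal E$, condition $(H_3)$ gives $\min\{p_n(z),p_n(z+bc)\}\ge p_n(z')$. Changing variables for each $\pi$, we obtain
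$$O_n(b)\ge\frac1{n!}\sum_{\pi\text{ good}}\frac1{\det\mathbf A_\pi}\int1_{\mathcal E}\,\rho(\zeta,D+w)\,d\zeta\,dD .$$
By (3.3) and (3.4),
$$O_n(b)\ge e^{-C\eta-o(1)}\Big[E\exp\Big\{-\int(W_n)_+\,d\nu\Big\}-P(\mathcal E^c)-C\eta\Big], \tag{3.5}$$
where in $P(\mathcal E^c)$ the coordinates $(\zeta,D,\pi)$ are those of $\varepsilon$.

We claim that $P(\mathcal E^c)\le\eta+o(1)$. For good $\pi$, (2.1) gives
$$L_k(z')-L_k(z)=2\eta\,\omega(u_k)+\sum_j\Gamma(u_k,u_j)\frac{g(u_j)}{1+g(u_j)/n}D_j .$$
By $(H_4)$, the measure $\sum_jD_j\delta_{u_j}$ converges weakly in probability to $dv/J(v)$ on compact subintervals of $(0,1)$. The functions $v\mapsto\Gamma(u,v)g(v)/\omega(u)$, for $u\in(0,1)$ and $G\in\mathcal G$, are uniformly bounded and equicontinuous, and they vanish outside one such interval. Since $-\int\Gamma(u,v)G''(v)\,dv=G(u)$, the last sum is $G(u_k)+o_p(1)\omega(u_k)$ uniformly in $k$. Hence
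$$L_k(z')-L_k(z)\ge W_n(u_k)_++\{\eta-o_p(1)\}\omega(u_k). \tag{3.6}$$

On the other hand,
$$L_k(z+bc)-L_k(z)=\max_{|S|=n-k}\Big\{b\sum_{i\in S}c_{\pi(i)}-\Sigma_S(z)\Big\},\qquad\Sigma_S(z)=\sum_{i>k}z_{(i)}-\sum_{i\in S}z_{(i)} .$$
Each $\Sigma_S$ is a combination of the spacings with nonnegative coefficients, so $\Sigma_S(\varepsilon)\le(1+\|g\|_\infty/n)\Sigma_S(z)$. Comparing the maximizing set with $\{k+1,\dots,n\}$ shows that it has $\Sigma_S(z)\le b\sum|c_i|\le b\sqrt n$. Use this set in the corresponding formula for $v_k(b)$ and then apply Lemma 2.5. Uniformly in $k$,
$$L_k(z+bc)-L_k(z)\le v_k(b)+b\|g\|_\infty/\sqrt n\le W_n(u_k)+o_p(1)\omega(u_k). \tag{3.7}$$

The points $z$, $z'$ and $z+bc$ have the same mean, so (3.6) and (3.7) prove the claim. By Lemma 2.3 and (3.1), the expectation in (3.5) tends to $\Pi_F(t)$. Letting $\eta\to0$ proves the first assertion, and Lemma 3.2 gives the second. □

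## 4 Attainment and Adaptation

Let $\mu_F$ be the mean of $F$. For $\ell\in(0,\infty]^{n-1}$ with at least one finite coordinate, define
$$\mathcal K_\ell=\{z:\ |\bar z-\mu_F|\le1/n,\ \ L_k(z)\le\ell_k\text{ for }0<k<n\}.$$
This is a bounded convex polytope that is invariant under permutations. The uniform law $P^\ell$ on it is therefore exchangeable and log-concave. Let $\widehat\beta^{\,\ell}$ be the midpoint of the interval
$$\{\beta':L_k(y-\beta'x)\le\ell_k\text{ for all }k\}.$$

**Theorem 4.1.** *Assume $(H_1)$ and $(H_2)$. Let $\{\widehat\beta_n\}$ be any sequence of estimators, and let $t_0,\delta>0$. There are vectors $\ell_n$ such that the laws $P^{\ell_n}$ are $F$-regular with $\mu_n=0$ and, under these laws,*

*(a) $\mathcal M_n(\widehat\beta^{\,\ell_n},t)\to\Pi_F(t)$ for every $t>0$;*

*(b) $\liminf_n\mathcal M_n(\widehat\beta_n,t_0)\ge\Psi_F(t_0)-\delta$.*

*Proof.* Write $O_n^\ell$ for the overlap of $P^\ell$. Given the line $\varepsilon+\mathbb Rc$, the vector $\varepsilon$ is uniform on a chord of $\mathcal K_\ell$, of length $Q$ say. So $s_n(\widehat\beta^{\,\ell}-\beta)$ is conditionally uniform on $[-Q/2,Q/2]$, and
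$$\mathcal M_n(\widehat\beta^{\,\ell},t)=E(1-2t/Q)_+=P^\ell(\varepsilon+2tc\in\mathcal K_\ell)=O_n^\ell(2t). \tag{4.1}$$

*A mixture of the polytope laws.* Let $\lambda_k=n\{2J(u_k)-J(u_{k-1})-J(u_{k+1})\}\ge0$. Lemma 2.2 applies to $\sum\lambda_k\delta_{u_k}$, with $A_n$ the linear interpolant of $J$. Let $P^\circ$ have density proportional to
$$1\{|\bar z-\mu_F|\le1/n\}\exp\Big\{-\sum_k\lambda_kL_k(z)\Big\}.$$
This density is symmetric and log-concave. By (2.1), $\sum\lambda_kL_k=\sum nJ(u_k)D_k$. So the spacings are independent exponential variables and $J_{nk}=J(u_k)$, which gives $(H_5)$ by (2.3). Also
$$\varepsilon_{(k)}-\bar\varepsilon=\sum_{j<k}u_jD_j-\sum_{j\ge k}(1-u_j)D_j .$$
Concavity gives $J\ge\kappa/C$. Hence, when $u_k\to u\in(0,1)$, this variable has variance $O(1/n)$ and its mean tends to
$$\int_0^u\frac{v\,dv}{J(v)}-\int_u^1\frac{(1-v)\,dv}{J(v)}=F^{-1}(u)-\mu_F .$$
Thus the laws $P^\circ$ are $F$-regular with $\mu_n=0$.

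Draw $\varepsilon$ from $P^\circ$ and put $\ell_k=L_k(\varepsilon)+E_k/\lambda_k$, where the $E_k$ are independent standard exponential variables and $\ell_k=\infty$ if $\lambda_k=0$. The joint density of $\varepsilon$ and the finite $\ell_k$ is proportional to
$$1\{z\in\mathcal K_\ell\}\prod_{\lambda_k>0}e^{-\lambda_k\ell_k}.$$
So the conditional law of $\varepsilon$ given $\ell$ is $P^\ell$. By (2.6), Lemma 2.3 and (3.1),
$$E\,O_n^\ell(2t)=E^\circ\exp\Big\{-\sum_k\lambda_kv_k(2t)_+\Big\}\to\Pi_F(t), \tag{4.2}$$
whereas the overlap of $P^\circ$ itself is
$$O_n^\circ(2t)=E^\circ\exp\Big\{-\Big(\sum_k\lambda_kv_k(2t)\Big)_+\Big\}\to\Psi_F(t). \tag{4.3}$$

*Choice of $\ell_n$.* Let $S_n(\ell)$ be the average in $(H_5)$, computed under $P^\ell$. Since $J_{nk}=\lim_{x\downarrow0}P(nD_k\le x)/x$ under $(H_3)$, Fatou's lemma gives $ES_n(\ell)\le C_0$ for a constant $C_0$. Let $U_n(\ell)$ be the expected Kolmogorov distance, under $P^\ell$, between $F$ and the empirical distribution of the errors. Then $EU_n(\ell)\to0$. For a suitable sequence $\delta_n\to0$ and any $M>C_0$, the sets
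$$\mathcal R_n=\{\ell:S_n(\ell)\le M,\ U_n(\ell)\le\delta_n\}$$
therefore have probability at least $1-C_0/M-o(1)$.

Every sequence $\ell_n\in\mathcal R_n$ gives $F$-regular laws. So Theorem 3.3 implies
$$\liminf_n\inf_{\ell\in\mathcal R_n}O_n^\ell(2t)\ge\Pi_F(t).$$
As $M$ is arbitrary, $E\{\Pi_F(t)-O_n^\ell(2t)\}_+\to0$. Together with (4.2), this gives $E|O_n^\ell(2t)-\Pi_F(t)|\to0$ for each $t$. After removing from $\mathcal R_n$ a set of vanishing probability, we may thus assume that
$$\sup_{\ell\in\mathcal R_n}\int_0^\infty|O_n^\ell(2t)-\Pi_F(t)|\,e^{-t}dt\to0 .$$
The functions in (4.1) are monotone in $t$ and $\Pi_F$ is continuous. Hence (a) holds for every choice of $\ell_n\in\mathcal R_n$.

For (b) we may assume $\delta<\Psi_F(t_0)$. Let $V_n(\ell)\in[0,1]$ be the left side of Lemma 3.2 for $\widehat\beta_n$ under $P^\ell$, with $t=t_0$ and $R=n$. Its mean is the same quantity under $P^\circ$, which is at least $\Psi_F(t_0)-o(1)$ by (4.3). Therefore
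$$P\{V_n(\ell)\ge\Psi_F(t_0)-\delta\}\ge\delta-o(1).$$
If $M>2C_0/\delta$, this event meets $\mathcal R_n$ for all large $n$. Choose $\ell_n$ in the intersection. □

We now turn to an estimator that uses neither $p_n$ nor $F$. Let $\widetilde\beta$ minimize $L_{\lfloor n/2\rfloor}(y-\beta'x)$ over $\beta'$, and let $e_i=y_i-\widetilde\beta x_i$. Here and below we take the midpoint of the set of minimizers. Choose integers $l=l_n$ with $l/\sqrt n\to\infty$ and $l/n\to0$. Put
$$\widetilde J_k=\frac{2l}{n\{e_{(k+l)}-e_{(k-l)}\}}\quad\text{for }2l\le k\le n-2l,$$
and $\widetilde J_k=0$ for the other $k\in\{0,\dots,n\}$.

Let $\widehat J$ be the least concave majorant of the points $(u_k,\widetilde J_k)$. Concave majorants of the density quantile function are also used by Feng et al. (2024). The estimated scores $\widehat a(k)=n\{\widehat J(u_{k-1})-\widehat J(u_k)\}$ are nondecreasing and sum to zero. Let $\widehat\beta^*$ minimize the dispersion (2.2) of $y-\beta'x$ with these scores. If a denominator above vanishes, put $\widehat\beta^*=\widetilde\beta$.

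**Theorem 4.2.** *Under $(H_1)$–$(H_5)$, $s_n(\widehat\beta^*-\beta)$ converges in law to $N(0,1/I)$, and $\mathcal M_n(\widehat\beta^*,t)\to\Psi_F(t)$ for every $t>0$.*

*Proof.* We use the convexity lemma of Hjort and Pollard (1993). It states that if random convex functions equal $bZ_n+b^2V/2+o_p(1)$ at each $b$, with $V>0$ and $Z_n=O_p(1)$, then their minimizers are $-Z_n/V+o_p(1)$. With Lemma 2.5, this gives $s_n(\widetilde\beta-\beta)=O_p(1)$. By $(H_1)$,
$$\max_k|e_{(k)}-\mu-\varepsilon_{(k)}|=O_p(n^{-1/2}).$$

Summing Lemma 2.4(b) over blocks gives
$$\max_{2l\le k\le n-2l}\ \frac{l}{n\kappa_k^\theta\{\varepsilon_{(k+l)}-\varepsilon_{(k-l)}\}}=O_p(1).$$
Since $l/\sqrt n\to\infty$, replacing errors by residuals changes these differences by factors $1+o_p(1)$, uniformly. Hence $\widetilde J_k\le O_p(1)\kappa_k^\theta$. Using this bound near the ends and Lemma 2.4(a) elsewhere, we get $\max_k|\widetilde J_k-J(u_k)|=o_p(1)$. Both properties pass to $\widehat J$, because $\kappa^\theta$ and $J$ are concave.

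Thus Lemma 2.2 applies with $A_n=\widehat J$, for which $\lambda_k=\widehat a(k+1)-\widehat a(k)$. By (2.2) and (2.6), the dispersion at $\beta'=\beta-b/s_n$ exceeds that at $\beta$ by $b\int B_n\,d\nu+b^2I/2+o_p(1)$. Therefore
$$s_n(\widehat\beta^*-\beta)=I^{-1}\int B_n\,d\nu+o_p(1),$$
and Lemma 2.3 gives the limit law. The law of $\widehat\beta^*-\beta$ does not depend on $\beta$, so the second assertion follows. □

Let $\mathcal M_n^{\rm or}(t)$ be the infimum of $\mathcal M_n(\cdot,t)$ over all estimators for the given density $p_n$. This is the best performance available when the error law is known.

**Corollary 4.3.** *Under $(H_1)$ and $(H_2)$, for every $t>0$,*
$$\inf_{\{\widehat\beta_n\}}\ \sup_{\{p_n\}\ F\text{-regular}}\ \limsup_n\big\{\mathcal M_n(\widehat\beta_n,t)-\mathcal M_n^{\rm or}(t)\big\}=\Psi_F(t)-\Pi_F(t).$$
*The infimum is attained by $\widehat\beta^*$ for all $F$ and $t$ at once. The value is unchanged if the supremum is restricted to log-concave $p_n$. It is zero if and only if $F$ is a possibly asymmetric Laplace law.*

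*Proof.* Theorems 3.3 and 4.2 give the upper bound. Theorem 4.1 gives the lower bound using log-concave laws only. Lemma 3.1 gives the last statement. □

**Remark 4.4.** In Theorem 4.1, the limit law of the midpoint estimator has variance $\sigma_F^2=\int_0^\infty2t\,\Pi_F(t)\,dt$. By (3.2) and an integration by parts, the efficiency of $\widehat\beta^*$ relative to this estimator satisfies
$$I\sigma_F^2\le I\int_0^\infty4t\,e^{(\Lambda^2-I)t^2/2}\{1-\Phi(\Lambda t)\}\,dt=\frac{2\sqrt I}{\sqrt I+\Lambda}.$$
For logistic $F$ we have $I=1/3$ and $\Lambda=\pi/4$, so this efficiency is below $0.85$. For $J(u)=u^\alpha-u$ with $1/2<\alpha<1$, condition $(H_2)$ holds and
$$I=\frac{(1-\alpha)^2}{2\alpha-1},\qquad\Lambda=\alpha(1-\alpha)\int_0^1u^{\alpha-3/2}(1-u)^{1/2}du .$$
The efficiency then tends to zero as $\alpha\downarrow1/2$.

## 5 Discussion

For $F$-regular errors, changing the score function cannot improve on $h_F$. If $\varphi$ is bounded, nondecreasing and nonconstant, Lemma 2.5 and the convexity lemma show that the rank estimator with score function $\varphi$ has limiting variance
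$$\mathrm{Var}\{\varphi(U)\}\Big/\Big(\int_0^1\varphi h_F\Big)^2\ge1/I,$$
where $U$ is uniform on $(0,1)$. This is the same as under independence. A better estimator can nevertheless exist, and (1.3) is the exact limit of the improvement. In the extremal examples the empirical distribution converges to $F$, so any fixed number of errors are asymptotically independent. The gain is therefore invisible in the limiting correlation of the scores of two errors. By Theorem 4.1(b), no single estimator secures it for all the laws considered.

Condition $(H_3)$ cannot be replaced by exchangeability alone. Let $\mu=0$ and let $\varepsilon$ be uniform on the shell $n\le\|z\|^2\le n+1/n$. Its direction is that of a standard normal vector, so $(H_4)$ and $(H_5)$ hold with $F=\Phi$. The larger root $\beta'$ of $\|y-\beta'x\|^2=n+1/n$ is within $o(1/s_n)$ of $\beta$ with probability tending to $1/2$. This violates the bound for small $t$.

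Nor can any $\theta\in(0,1/2)$ be allowed in $(H_5)$. Take independent logistic errors truncated below at their $n^{-\theta}$ quantile. Then $J_{nk}\le\kappa_k+n^{-\theta}$, so the average in $(H_5)$ is bounded. In a balanced two-sample design, the difference of the sample minima has error $O_p(n^{\theta-1})=o_p(n^{-1/2})$.

Theorem 3.3 extends to a contrast $\mathbf a^T\boldsymbol\beta$ in multiple regression with a centered design $\mathbf X$ whose leverages are $O(1/n)$. One restricts $\boldsymbol\beta$ to a line in the direction $(\mathbf X^T\mathbf X)^{-1}\mathbf a$, which gives (1.1) with $s_n^{-2}=\mathbf a^T(\mathbf X^T\mathbf X)^{-1}\mathbf a$. We have proved attainment only for a single slope. The sharp bound when other slopes are unknown remains open.

## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

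Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields*, **138**:305–321.

Dionne, L. (1981). Efficient nonparametric estimators of parameters in the general linear hypothesis. *Ann. Statist.*, **9**:457–464.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, **38**:2009–2012.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Ghosh, A., Deb, N., Karmakar, B., and Sen, B. (2021). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**:175–194.

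Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**:1449–1458.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

Kloke, J. D., McKean, J. W., and Rashid, M. M. (2009). Rank-based estimation and associated inferences for linear models with cluster correlated errors. *J. Amer. Statist. Assoc.*, **104**:384–390.

Kwessi, E., Abebe, A., and De Souza, G. Efficient rank regression with wavelet estimated scores. Manuscript.

Lewis, R. M., Feng, O. Y., Reeve, H. W. J., Xu, M., and Samworth, R. J. (2025). Learning the score under shape constraints. arXiv:2512.14624.

Marshall, A. W. and Olkin, I. (1974). Majorization in multivariate distributions. *Ann. Statist.*, **2**:1189–1200.

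Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, **30**:391–421.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.*, **41**:172–181.
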